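# Expanding Circle Maps with Prescribed Ruelle Resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruelle resonances are the exponential rates that appear in the decay of correlations of a chaotic map. For a smooth expanding map of the circle, the non-trivial resonances lie in the open unit disc, are symmetric under complex conjugation, and can accumulate only at zero.

We show that there are no other constraints. Every such set, with arbitrary Jordan blocks, is the *entire* resonance spectrum of a $C^\infty$ expanding map. The map can have any degree $N\ge2$ and be arbitrarily $C^1$-close to $x\mapsto Nx$. Any finite part of the spectrum can be prescribed for real-analytic maps. It follows that maps with finitely many resonances are $C^\infty$-dense, that the number of resonances obeys no general bound, and that the trace formula can fail. The construction adapts the level-set method with which Damian, Pillaud-Vivien, Lee and Bruna built link functions of prescribed generative exponent.

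## 1 Introduction

### 1.1 Problem Setup

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\mathcal E_N$ be the set of $C^\infty$ maps $T:\mathbb T\to\mathbb T$ of degree $N\ge 2$ with $T'>1$. The transfer operator
$$\mathcal Lf(y)=\sum_{Tx=y}\frac{f(x)}{T'(x)}$$
satisfies $\int f\cdot\varphi\circ T^n=\int \varphi\,\mathcal L^nf$. It therefore governs correlations, and it preserves the space $C_0^\infty$ of smooth functions of mean zero.

**Definition 1.1 (Resonance Spectrum).** A *resonance* of $T$ is a non-zero eigenvalue of $\mathcal L$ on $C_0^\infty$. The *resonance spectrum* $\Sigma(T)$ is the family of Jordan blocks of $\mathcal L$ at its resonances, counted with repetition.

The restriction to mean zero removes only the simple eigenvalue $1$. A block of size $j$ at $\lambda$ contributes terms up to $n^{j-1}\lambda^n$ to correlations at time $n$.

**Definition 1.2 (Admissible Spectrum).** For a family $\Sigma$ of Jordan blocks, let $\Sigma_{\ge r}$ consist of the blocks whose eigenvalue has modulus at least $r$. We call $\Sigma$ *admissible* if its eigenvalues lie in $\{0<|\lambda|<1\}$, it is invariant under conjugation, and $\Sigma_{\geq r}$ is finite for every $r>0$.

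By Ruelle's theory [Rue89], every $\Sigma(T)$ is admissible. This paper solves the inverse problem: which admissible spectra occur?

### 1.2 Background and Related Work

Few resonance spectra are known. The linear map $x\mapsto Nx$ has no resonances. Keller and Rugh [KR04] constructed an analytic map with a resonance outside the essential spectral radius on $C^1$. Slipantschuk, Bandtlow and Just [SBJ13] realised $\{\lambda^n,\bar\lambda^n:n\ge1\}$ for every $\lambda$ in the unit disc, and all expanding finite Blaschke products have spectra of this form [BJS17]. This is the closest earlier result: one resonance is prescribed, and it determines all the others.

Bandtlow and Naud [BN19] bounded the number of resonances from below for a dense set of analytic maps. Jézéquel proved upper bounds in ultradifferentiable classes [Jéz21] and studied generic smooth maps [Jéz26]. He notes there that the examples of [SBJ13] do not even include a simple real resonance.

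There is more freedom when the operator carries a weight chosen independently of the map. Using such weights on a horseshoe, Jézéquel [Jéz20] showed that in the smooth category the trace formula can fail and resonances can be arbitrarily numerous. In our problem the weight is $1/T'$, and only the map can vary.

Our method comes from learning theory. The generative exponent of [DPLB24] is the first $k$ for which the conditional Hermite moment $\mathbb E[h_k(Z)\mid\sigma(Z)]$ of a Gaussian $Z$ is non-zero. To construct link functions $\sigma$ with a given exponent, that paper writes each conditional moment as the derivative of a sum over a level set. It then moves the points of the level set, with velocities obtained from a Vandermonde system. Transfer operators are conditional moments of the same kind, and we apply this idea to the level sets of the iterates $T^m$.

### 1.3 Summary of Main Results

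Our first result is a complete characterisation.

**Theorem 1.3 (informal version of Theorem 4.1 and Corollary 4.2).** *For every $N\geq2$, the resonance spectra of the maps in $\mathcal E_N$ are exactly the admissible spectra.*

This is false for analytic maps. However, the obstructions cannot be seen in any finite part of the spectrum.

**Theorem 1.4 (informal version of Theorem 5.1).** *For every admissible $\Sigma$, every $N\ge2$ and every $r>0$, some real-analytic $T\in\mathcal E_N$ satisfies $\Sigma(T)_{\ge r}=\Sigma_{\ge r}$.*

**Notations.** We write $\theta=1/\min T'$ and $\Lambda=\max T'$. The space $C^k_0$ consists of the complex $C^k$ functions of mean zero. We let $E_r(T)\subset C_0^\infty$ be the sum of the generalised eigenspaces with $|\lambda|\ge r$, and $L_r(T)$ the restriction of $\mathcal L$ to it. A subspace is *real* if it is invariant under conjugation, and an operator is real if it commutes with conjugation. The constant $K$ may change from line to line.

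## 2 Conditional Moments and Level Sets

We use two classical results; see also [Bal00]. In both, $k\geq1$.

**Fact 2.1 (Quasi-Compactness [Rue89]).** On $C_0^k$, the operator $\mathcal L$ has spectral radius less than $1$ and essential spectral radius at most $\theta^k$. Generalised eigenfunctions with $|\lambda|>\theta^k$ are smooth.

**Fact 2.2 (Stability [KL99]).** Suppose that $\theta^k<r$ and that $T$ has no resonance of modulus $r$. If $T_j\in\mathcal E_N$ and $T_j\to T$ in $C^{k+1}$, then eventually $T_j$ has no resonance of modulus $r$. Moreover, the spaces $E_r(T_j)$ have bases that converge in $C^{k-1}$ to a basis of $E_r(T)$. In these bases, $L_r(T_j)\to L_r(T)$.

If $X$ is uniform on $\mathbb T$, then $\mathbb E[f(X)\mid T^mX=y]=\mathcal L^mf(y)/\mathcal L^m1(y)$. The integrated form used in [DPLB24] becomes
$$\mathcal L^m(F')(y)=\frac{d}{dy}\sum_{T^mx=y}F(x).\tag{1}$$
To first order, displacing each point $x$ by $u(x)$ changes $\mathcal L^mf$ by $\frac d{dy}\sum_{T^mx=y} u(x)f(x)$. For $f$ in a $q$-dimensional space, we can prescribe this change by moving $q$ clusters of points. We need many points in each cluster, so that the displacement is small. We also need displaced points not to be displaced again before time $m$.

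Conjugating by a rotation, assume $T(0)=0$. Let $g_0,\dots,g_{N-1}:[0,1]\to[0,1]$ be the inverse branches. For a word $w=w_1\cdots w_n$, put $g_w=g_{w_1}\circ\dots\circ g_{w_n}$ and $I_w=g_w([0,1))$. The *itinerary* of $x$ begins with $w$ exactly when $x\in I_w$, and $T$ shifts itineraries.

Fix $b\ge2$. Let $\mathcal V_l$ be the set of words $v$ of length $l$ with $v_j=1$ whenever $j\equiv1\pmod b$. Then $|\mathcal V_l|\ge N^{(1-1/b)l-1}$. These words never contain $0^b$, which can therefore serve as a marker, as in synchronising codes [Gil60]. For a word $\pi$, let $\nu_\pi$ be the law of $\lim_l g_{\pi v_1\cdots v_l}(0)$ when the free symbols of $v$ are independent and uniform.

**Lemma 2.3 (Choice of Nodes).** *Let $E\subset C_0^\infty$ be a real subspace of dimension $q\geq1$. There are an integer $a\geq1$, distinct words $\pi_1,\dots,\pi_q$ of a common length $c$, and a smooth $\chi\geq0$ with compact support $Y\subset(0,1)$, such that:*

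1. *$\sum_{T^ax=y}\chi(x)=1$ for all $y$.*
2. *The map $f\mapsto(\nu_{\pi_i}(f))_{i\le q}$ is a bijection from $E$ to $\mathbb C^q$.*
3. *The sets $g_{\pi_iv}(Y)$, for $i\le q$ and $v\in\bigcup_{l\geq1}\mathcal V_l$, are pairwise disjoint.*
4. *For $m\ge m_0:=a+2c$, let $S_m$ be the union of those sets with $|v|=m-a-c$. Then $T^j(S_m)\cap S_{m'}=\emptyset$ whenever $m,m'\ge m_0$ and $1\le j<m$.*

Item 2 says that a generalised Vandermonde matrix is invertible. Let $e_1,\dots,e_q$ be the basis of $E$ dual to the $\nu_{\pi_i}$. Then $\ell f=\sum_i\nu_{\pi_i}(f)e_i$ is a real projection onto $E$.

Given a real $C\in\operatorname{End}(E)$, let $V_i$ be the mean-zero primitive of $Ce_i$, and put $\psi_i=\chi\cdot (V_i\circ T^a)$. For $m\ge m_0$ and $l=m-a-c$, define
$$u_{m,C}=\frac{\psi_i\circ T^{m-a}}{|\mathcal V_l|}\quad\text{on } I_{\pi_iv}\qquad(i\le q,\ v\in\mathcal V_l),\tag{2}$$
and $u_{m,C}=0$ elsewhere. This displacement is real, smooth, linear in $C$ and supported in $S_m$. Its effect on densities is
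$$D_{m,C}f=(1+u_{m,C}')\,f\circ(\mathrm{id}+u_{m,C})-f .$$

**Proposition 2.4 (Prescribed Conditional Moments).** *Let $s,k\ge1$ be integers, and let $r>0$ satisfy $\kappa:=r\Lambda^sN^{-1+1/b}<1$. There is $K$ such that, for all $m\ge m_0$ and all real $C$ with $\|C\|\le r^m$,*
$$\|u_{m,C}\|_{C^s}\le K\kappa^m,\qquad \|\mathcal L^mD_{m,C}-C\ell\|_{C_0^k\to C_0^k}\le K\big((r\theta)^m+(N\theta^k)^m\big).$$

Thus the displacement changes the conditional moments on $E$ by $C$ after $m$ steps. For large $k$, the error is smaller than the allowed size of $C$ by a factor $\theta^m$. The proofs are in Appendix A.

## 3 Replacing the Resonances in an Annulus

We now use many delays at once. Let $C(z)=\sum_{m\ge m_0}C_mz^m$ be a polynomial with real coefficients in $\operatorname{End}(E)$. Write $D_m=D_{m,C_m}$ and $h=\mathrm{id}+\sum_m u_{m,C_m}$. When $h$ is a diffeomorphism, let $\mathcal L_C$ be the transfer operator of $T_C=T\circ h^{-1}$. The following is a version of the renewal identity familiar from inducing.

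**Lemma 3.1 (Delay Representation).** *There is an operator polynomial $\mathcal N(z)$ on $C_0^k$ with $\mathcal N(z)^2=0$ and*
$$(I-z\mathcal L_C)(I+\mathcal N(z))=I-z\mathcal L-\sum_mz^m\mathcal L^mD_m.$$

Suppose that $E$ is invariant under $\mathcal L$. By Proposition 2.4, the right side acts on $E$ approximately as $I-z\mathcal L-C(z)$. We choose $C$ using Weierstrass primary factors. To create a resonance $\lambda$ from a function in $\ker\mathcal L$, or to remove a resonance $\lambda$, we make the respective replacements
$$1\ \longrightarrow\ (1-\lambda z)\exp\sum_{1\le j<n}\frac{(\lambda z)^j}{j},\qquad\qquad 1-\lambda z\ \longrightarrow\ \exp\Big(-\sum_{1\le j<n}\frac{(\lambda z)^j}{j}\Big).$$
Both involve only delays $m\ge n$, so they move the map very little when $n$ is large.

**Proposition 3.2 (Replacement Step).** *Let $T\in\mathcal E_N$, let $s\ge1$ be an integer, and suppose that $0<r<N/\Lambda^s$ and $\theta r<r'<r$. Let $A$ be a real matrix, possibly empty, with spectrum in $\{r'\le|\lambda|<r\}$. Then there are maps $\tilde T\in\mathcal E_N$, arbitrarily $C^s$-close to $T$, for which $L_{r'}(\tilde T)$ is similar to $L_r(T)\oplus A$.*

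The difficulty is that, for $|\lambda z|>1$, the primary factors can be doubly exponentially small in $n$. The error in Proposition 2.4 is only exponentially small, so it cannot be neglected. In Appendix B we first fix $n$, and then cancel the error to a much higher order $n'$ by a fixed-point argument.

## 4 Existence of Smooth Maps for any Spectrum

Each replacement step lowers the radius by a fixed factor, and smaller radii permit larger $s$. The steps can therefore be made to converge in $C^\infty$.

**Theorem 4.1 (Smooth Maps with Prescribed Spectrum).** *Let $T_0\in\mathcal E_N$, let $s\ge1$ be an integer, and let $0<r<N/(\max T_0')^s$. Let $\Sigma$ be admissible, with $\Sigma_{\ge r}=\Sigma(T_0)_{\ge r}$. Then there are maps $T\in\mathcal E_N$, arbitrarily $C^s$-close to $T_0$, with $\Sigma(T)=\Sigma$.*

**Corollary 4.2 (Solution of the Inverse Problem).** *For every admissible $\Sigma$, every $N\ge2$ and every $\varepsilon>0$, there is $T\in\mathcal E_N$ with $|T'-N|<\varepsilon$ and $\Sigma(T)=\Sigma$. There is also a Lebesgue-preserving map in $\mathcal E_N$ with this spectrum.*

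For analytic maps, the resonances decay exponentially and satisfy the trace formula [Rue76, BJS17]
$$1+\sum_j\lambda_j^n=\sum_{T^nx=x}\frac1{(T^n)'(x)-1},\qquad n\geq 1.\tag{3}$$
Smooth maps behave very differently.

**Corollary 4.3.** *In every degree $N\geq2$:*

1. *Maps with finitely many resonances are $C^\infty$-dense in $\mathcal E_N$.*
2. *For every positive sequence $\varepsilon_j\to0$, there is a $C^\infty$-dense set of maps whose $j$-th largest resonance has modulus at least $\varepsilon_j$ for all large $j$.*
3. *Some map with exactly two resonances violates (3).*

**Remark 4.4 (Sharpness).** At the linear map, the threshold in Theorem 4.1 is $N^{1-s}$. It cannot be raised: for $s\geq2$, Fact 2.2 with $k=s-1$ shows that a given resonance of larger modulus cannot be created by arbitrarily $C^s$-small perturbations.

The proofs are in Appendix C.

## 5 Analytic Maps

By Corollary 4.3, some finite admissible spectra belong to no analytic map. They can still be realised outside an arbitrarily small disc.

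**Theorem 5.1 (Analytic Maps with Prescribed Finite Part).** *For every $T\in\mathcal E_N$ and $r>0$, there are real-analytic maps $\tilde T\in\mathcal E_N$, arbitrarily $C^\infty$-close to $T$, with $\Sigma(\tilde T)_{\ge r}=\Sigma(T)_{\ge r}$.*

Together with Corollary 4.2, this gives Theorem 1.4. The proof, in Appendix D, uses (2) to show that the matrix $L_r(T)$ can be varied in every direction. It concludes with a stability argument of the kind used by Colin de Verdière [CdV87] to prescribe finitely many eigenvalues of a Laplacian.

## 6 Conclusions

Moving the points of level sets gives enough control over conditional moments to prescribe the whole resonance spectrum of a smooth expanding circle map. Two questions remain. First, are exponential decay and positivity of the left side of (3) sufficient for an admissible spectrum to come from an analytic map? Second, does Corollary 4.2 have an analogue for Anosov diffeomorphisms, where level sets would have to be replaced by pieces of stable manifolds?

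## References

- [Bal00] V. Baladi. *Positive Transfer Operators and Decay of Correlations.* World Scientific, 2000.
- [BJS17] O. Bandtlow, W. Just, J. Slipantschuk. Spectral structure of transfer operators for expanding circle maps. *Ann. Inst. H. Poincaré C* 34, 2017.
- [BN19] O. Bandtlow, F. Naud. Lower bounds for the Ruelle spectrum of analytic expanding circle maps. *Ergodic Theory Dynam. Systems* 39, 2019.
- [CdV87] Y. Colin de Verdière. Construction de laplaciens dont une partie finie du spectre est donnée. *Ann. Sci. ENS* 20, 1987.
- [DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
- [Gil60] E. N. Gilbert. Synchronization of binary messages. *IRE Trans. Inform. Theory* 6, 1960.
- [Jéz20] M. Jézéquel. Local and global trace formulae for smooth hyperbolic diffeomorphisms. *J. Spectr. Theory* 10, 2020.
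- [Jéz21] M. Jézéquel. Transfer operators for ultradifferentiable expanding maps of the circle. *Ergodic Theory Dynam. Systems* 41, 2021.
- [Jéz26] M. Jézéquel. Properties of resonant states for generic smooth expanding maps. arXiv:2607.25686, 2026.
- [KL99] G. Keller, C. Liverani. Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa* 28, 1999.
- [KR04] G. Keller, H. H. Rugh. Eigenfunctions for smooth expanding circle maps. *Nonlinearity* 17, 2004.
- [Rue76] D. Ruelle. Zeta-functions for expanding maps and Anosov flows. *Invent. Math.* 34, 1976.
- [Rue89] D. Ruelle. The thermodynamic formalism for expanding maps. *Comm. Math. Phys.* 125, 1989.
- [SBJ13] J. Slipantschuk, O. Bandtlow, W. Just. Analytic expanding circle maps with explicit spectra. *Nonlinearity* 26, 2013.

## A Proofs of Section 2

### A.1 Proof of Lemma 2.3

**The points.** The tuples $(p_1,\dots,p_q)$ at which evaluation is injective on $E$ form a non-empty open set. Grand orbits are countable, and every interval contains some $I_{w0^b}$. We can therefore choose such a tuple with three further properties:

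- no $p_i$ is eventually periodic;
- the $p_i$ lie in distinct grand orbits;
- for some $l_*$, the first $l_*$ symbols of each $p_i$ contain $0^b$.

Let $P=\{p_1,\dots,p_q\}$.

**The cutoff.** Choose an open interval $J$ whose closure lies in the interior of $I_{10^b}$ and misses $T^lP$ for $0\le l\le l_*$. Choose $a$ with $T^{a-1}J=\mathbb T$, and let $J'=J\setminus\bigcup_{0\le j<a}T^{-j}P$.

We claim that $T^aJ'=\mathbb T$. Given $y$, there is at most one pair $(i,j)$ with $j\ge1$ and $T^jp_i=y$. Since $N\ge2$, some preimage $y'$ of $y$ therefore lies on the forward orbit of no $p_i$. Any $x\in J$ with $T^{a-1}x=y'$ belongs to $J'$, which proves the claim.

By compactness, there is a smooth $\chi_0\ge0$ with compact support $Y\subset J'$ such that $\xi(y)=\sum_{T^ax=y}\chi_0(x)$ is everywhere positive. Then $\chi=\chi_0/(\xi\circ T^a)$ satisfies item 1.

**The words.** Let $\pi_i$ consist of the first $c-b$ symbols of $p_i$, followed by $0^b$. As $c\to\infty$, the interval $I_{\pi_i}$ converges to $p_i$. So for large $c\ge l_*+b$ the words are distinct, item 2 holds, and $W=\bigcup_iI_{\pi_i}$ satisfies
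$$W\cap T^jY=\emptyset\quad(0\le j<a),\qquad T^lW\cap Y=\emptyset\quad(0\le l\le l_*).\tag{4}$$

The itinerary of a point $x\in g_{\pi_iv}(Y)$ begins with $\pi_i\,v\,1\,0^b$. The final $0^b$ is the first occurrence of the marker that starts after position $c$. Hence $x$ determines $(i,v)$, which proves item 3.

For item 4, let $l=|v|=m-a-c\ge c$. Since $S_{m'}\subset W$, it suffices to show that $T^jx\notin W$ for $1\le j<m$.

- Let $1\le j\le c$. If $T^jx\in W$, then the $b$ symbols of $x$ ending at position $c+j$ are zero. This block lies inside $v$ or contains $v_1=1$, and both cases are impossible.
- Let $c<j\le c+l$. The itinerary of $T^jx$ begins with $v'10^b$, where $v'$ is the suffix of $v$ of length $l'=c+l-j$. Also $T^{l'}(T^jx)\in Y$. If $T^jx\in W$, then its first $l_*$ symbols contain $0^b$, so $l'\le l_*$. This contradicts (4).
- Let $c+l<j<m$. Then $T^jx\in T^{j-c-l}Y$, which misses $W$ by (4). ∎

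### A.2 Proof of Proposition 2.4

We use the standard distortion bounds
$$\|(T^n)'\|_{C^{s-1}}\le K\Lambda^{sn},\qquad\|g_w'\|_{C^{k}}\le K\theta^{|w|},$$
which follow from the chain rule by induction on the order of the derivative. Each fixed $C^j$ norm of $\psi_i$ is at most $Kr^m$. The first bound and (2) therefore give $\|u_{m,C}\|_{C^s}\le K\kappa^m$.

For $w=\pi_iv$ with $v\in\mathcal V_l$, and for $t\in[0,1]$, put $\gamma_{w,t}=g_w+t\psi_i/|\mathcal V_l|$ and $x_w=g_w(0)$. Since $rN^{-1+1/b}<\Lambda^{-s}\le\theta$, we have
$$\|\gamma_{w,t}-x_w\|_{C^{k+1}[0,1]}\le K\theta^m.\tag{5}$$
Let $\|f\|_{C^k}\le1$. By the definition of $\mathcal L$,
$$\mathcal L^{m-a}D_{m,C}f=\sum_w\big(\gamma_{w,1}'\,f\circ\gamma_{w,1}-\gamma_{w,0}'\,f\circ\gamma_{w,0}\big),\tag{6}$$
and every term is supported in $Y$. In the term indexed by $w$, write $f=P_w+R_w$, where $P_w$ is the Taylor polynomial of $f$ of degree $k-1$ at $x_w$.

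On the range of $\gamma_{w,t}$ we have $|R_w^{(j)}|\le K\theta^{m(k-j)}$ for $j\le k$. In any derivative of $R_w\circ\gamma_{w,t}$, the factor $R_w^{(j)}$ is multiplied by $j$ derivatives of $\gamma_{w,t}$. So (5) gives $\|R_w\circ\gamma_{w,t}\|_{C^k}\le K\theta^{mk}$. There are at most $N^m$ words, and the remainders therefore contribute at most $K(N\theta^k)^m$ to (6) in $C^k$.

The polynomial $P_w$ contributes
$$\frac1{|\mathcal V_l|}\Big(\psi_i\int_0^1P_w\circ\gamma_{w,t}\,dt\Big)'=\frac1{|\mathcal V_l|}\Big(f(x_w)\psi_i'+O_{C^k}\big((r\theta)^m\big)\Big),$$
because $\|P_w\circ\gamma_{w,t}-f(x_w)\|_{C^{k+1}}\le K\theta^m$ by (5). The definition of $\nu_{\pi_i}$ gives $|\mathcal V_l|^{-1}\sum_vf(x_{\pi_iv})=\nu_{\pi_i}(f)+O(\theta^m)$. Hence
$$\mathcal L^{m-a}D_{m,C}f=\sum_i\nu_{\pi_i}(f)\,\psi_i'+O_{C^k}\big((r\theta)^m+(N\theta^k)^m\big).$$
Finally, apply the bounded operator $\mathcal L^a$. By (1) and item 1 of Lemma 2.3, $\mathcal L^a\psi_i'=V_i'=Ce_i$. The main term thus becomes $C\ell f$. ∎

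## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

The displacements have disjoint compact supports, so
$$\mathcal L_Cf=\mathcal L(h'\,f\circ h)=\mathcal Lf+\sum_m\mathcal LD_mf.$$
Let $S$ be the union of the finitely many sets $S_m$ in use. The bijection $h$ fixes every point outside $S$, so $h(S)=S$. Hence $D_mf=0$ whenever $f$ vanishes on $S$.

Put $\mathcal N(z)=\sum_m\sum_{j=1}^{m-1}z^j\mathcal L^jD_m$. The function $\mathcal L^jD_mf$ is supported in $T^j(S_m)$, which misses $S$ by Lemma 2.3. So $D_m\mathcal N=0$ for all $m$, and $\mathcal N^2=0$. It follows that
$$(I-z\mathcal L_C)(I+\mathcal N)=I-z\mathcal L-\sum_mz\mathcal LD_m+(I-z\mathcal L)\mathcal N.$$
The last term telescopes to $\sum_m(z\mathcal L-z^m\mathcal L^m)D_m$. ∎

### B.2 Proof of Proposition 3.2

Call two holomorphic operator functions *equivalent* if they differ by invertible holomorphic factors on the left and on the right.

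**Lemma B.1.** *If $I-zB_1$ and $I-zB_2$ are equivalent near $z_0\ne0$, then $\dim\ker(I-z_0B_1)^j=\dim\ker(I-z_0B_2)^j$ for all $j\geq1$.*

*Proof.* Let an operator function act on vector polynomials $\sum_{i<j}x_i(z-z_0)^i$ modulo $(z-z_0)^j$. Equivalence preserves the dimension of its kernel. For $I-zB$, the kernel is given by $(I-z_0B)x_0=0$ and $(I-z_0B)x_i=Bx_{i-1}$. All the $x_i$ then lie in $\ker(I-z_0B)^j$, on which $B$ is invertible. So solutions correspond bijectively to choices of $x_{j-1}$ in that space. ∎

**Step 1: the space $E$.** Choose radii $\rho_1,\rho$ and integers $k,b$ with
$$1/r'<\rho_1<\rho<1/(\theta r),\qquad \rho N\theta^k<1,\qquad r\Lambda^s<N^{1-1/b}.$$
Let $E=E_+\oplus E_-\oplus E_0$, where $E_+=E_r(T)$ and $E_-$ is the sum of the generalised eigenspaces with $1/\rho\le|\lambda|<r$. Take for $E_0$ a real subspace of $C_0^\infty\cap\ker\mathcal L$ whose dimension is the size of $A$.

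Such a subspace exists. For any $\varphi\in C_c^\infty(0,1)$, define $f$ by $g_0'\,f\circ g_0=\varphi=-g_1'\,f\circ g_1$, and by $f=0$ outside $I_0\cup I_1$. Then $\mathcal Lf=0$.

If $E=0$, take $\tilde T=T$. Otherwise, apply Lemma 2.3 to $E$. Write $L=\mathcal L|_E=L_+\oplus L_-\oplus0$, and regard $A$ as a real operator on $E_0$. By Fact 2.1, the operator induced by $\mathcal L$ on $C_0^k/E$ has spectral radius less than $1/\rho$.

**Step 2: the model.** For a matrix $B$, let $\sigma_n(B)=\sum_{1\le j<n}B^j/j$. Define the entire functions
$$M_n(z)=(I-zL_+)\oplus e^{-\sigma_n(zL_-)}\oplus(I-zA)e^{\sigma_n(zA)},\qquad\Delta_n(z)=I-zL-M_n(z).$$
The function $\Delta_n$ has real coefficients and is $O(z^n)$ at zero.

We use the Banach algebra norm $\|H\|_*=\sum_m\|H_m\|r^{-m}$ on power series. Both $L_-$ and $A$ have spectral radius less than $r$. The two logarithmic series therefore converge in this norm, and $\|\Delta_n\|_*\to0$.

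Let $\omega(z)=\det(I-zL_+)\det(I-zA)$. Its zeros lie in $|z|\le1/r'$, and $\omega M_n^{-1}$ is entire.

**Step 3: reduction to $E$.** For $n'>n\ge m_0$, let $\mathcal B$ be the compact convex set of real polynomials
$$C(z)=\sum_{n\le m<n'+\deg\omega}C_mz^m\quad\text{with}\quad\|C\|_*\le1 .$$
These satisfy $\|C_m\|\le r^m$. Put $\mathcal R(z)=\sum_mz^m(\mathcal L^mD_m-C_m\ell)$. By Proposition 2.4, as $n\to\infty$,
$$\|T_C-T\|_{C^s}\to0,\qquad\sup_{|z|\le\rho}\|\mathcal R(z)\|\to0,\tag{7}$$
uniformly in $n'$ and in $C\in\mathcal B$. In particular, for large $n$ the map $h$ is a diffeomorphism, $T_C\in\mathcal E_N$, and $(\min T_C')^{-k}<1/\rho$.

By Lemma 3.1, $I-z\mathcal L_C$ is equivalent to $I-z\mathcal L-C(z)\ell-\mathcal R(z)$. Write $\ell^\perp=I-\ell$. In the decomposition $C_0^k=E\oplus\ker\ell$, the latter operator is
$$\begin{pmatrix}I-zL-C-\ell\mathcal R&-\ell(z\mathcal L+\mathcal R)\\-\ell^\perp\mathcal R&\mathcal G\end{pmatrix},\qquad\mathcal G=\ell^\perp(I-z\mathcal L-\mathcal R)|_{\ker\ell}.$$
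The operator $\ell^\perp\mathcal L|_{\ker\ell}$ is isomorphic to the quotient operator of Step 1. So for large $n$, a Neumann series in $\mathcal R$ inverts $\mathcal G$ on $|z|\le\rho$, with a uniform bound. By block elimination, $I-z\mathcal L_C$ is equivalent there to $M_C\oplus I$, where
$$M_C=I-zL-C-\mathcal S_C,\qquad\mathcal S_C=\big(\ell\mathcal R+\ell(z\mathcal L+\mathcal R)\mathcal G^{-1}\ell^\perp\mathcal R\big)\big|_E .$$
The matrix $C(z)$ may be very large on $|z|=\rho$, but it enters $\mathcal S_C$ only through $\mathcal R$.

The function $\mathcal S_C$ is holomorphic near $|z|\le\rho$, has real coefficients, and is $O(z^n)$ at zero. By (7), it tends to zero on this disc as $n\to\infty$, uniformly in $n'$ and $C$.

It is also continuous in $C$ for each $z$. Indeed, $C\mapsto\mathcal R(z)f$ is continuous into $C^k$ for each fixed $f\in C_0^k$. Strong continuity passes to uniformly bounded products and to the Neumann series, and $E$ is finite-dimensional.

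**Step 4: cancelling the error.** For $H$ holomorphic near $|z|\le\rho$, let $\mathcal IH$ be the polynomial of degree less than $n'+\deg\omega$ for which $H-\mathcal IH$ is divisible by $z^{n'}\omega$. Hermite's interpolation formula gives
$$\frac{(H-\mathcal IH)(z)}{\omega(z)}=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{z^{n'}H(\zeta)\,d\zeta}{\zeta^{n'}\omega(\zeta)(\zeta-z)} .\tag{8}$$
On $|z|\le\rho_1$, this is bounded by $K(\rho_1/\rho)^{n'}\sup_{|\zeta|=\rho}\|H(\zeta)\|$.

Let $H_C=\Delta_n-\mathcal S_C$. Fix $n$ so large that Step 3 applies, that $T_C$ is as close to $T$ as required, and that $\|H_C\|_*\le1/2$ for all $n'$ and $C$. The last condition can be met by Cauchy's estimates, since $1/r<\rho$.

With $n$ fixed, $H_C$ is bounded on $|z|\le\rho$ independently of $n'$ and $C$. By (8) and Cauchy's estimates, we can choose $n'$ so large that, for all $C\in\mathcal B$,
$$\|H_C-\mathcal IH_C\|_*\le\tfrac12,\qquad\sup_{|z|\le\rho_1}\big\|M_n^{-1}(H_C-\mathcal IH_C)\big\|\le\tfrac12.\tag{9}$$
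The second function is holomorphic, being the product of $\omega M_n^{-1}$ and (8).

The polynomial $\mathcal IH_C$ is real and $O(z^n)$ at zero. Hence $C\mapsto\mathcal IH_C$ maps $\mathcal B$ continuously into itself, and Brouwer's theorem gives a fixed point $C$. For this $C$,
$$M_C=M_n+H_C-C=M_n\big(I+M_n^{-1}(H_C-\mathcal IH_C)\big).$$
By (9), $M_C$ is equivalent to $M_n$ on $|z|<\rho_1$. The exponential factors in $M_n$ are invertible, so $I-z\mathcal L_C$ is equivalent there to $I-z(L_+\oplus A\oplus0)$. Since $\rho_1>1/r'$, Lemma B.1 and Fact 2.1 show that $L_{r'}(T_C)$ is similar to $L_+\oplus A$. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

Choose $\theta_*<1$ and $\Lambda_*$ with $r\Lambda_*^s<N$ such that $T_0$ lies in
$$\mathcal U=\{T\in\mathcal E_N:\ 1/\theta_*<T'<\Lambda_*\}.$$
Let $r_0=r$. Choose $r_{j+1}\in(\theta_*r_j,\sqrt{\theta_*}\,r_j)$ different from the modulus of every eigenvalue in $\Sigma$. Let $s_j$ be the largest integer with $r_j\Lambda_*^{s_j}<N$. Then $s\le s_0\le s_1\le\cdots$ and $s_j\to\infty$.

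Jordan blocks could split in a limit, and we must prevent this. For $i\geq1$, let $A_i$ be the matrix with blocks $\Sigma_{\ge r_i}$, and fix $k_i\geq1$ with $\theta_*^{k_i}<r_i$. Call $T\in\mathcal U$ *$i$-regular* if it has no resonance of modulus $r_i$ and
$$\operatorname{rank}(L_{r_i}(T)-\lambda)^p\ge\operatorname{rank}(A_i-\lambda)^p\tag{10}$$
for all eigenvalues $\lambda$ of $A_i$ and all $p$ up to the size of $A_i$. By Fact 2.2, this condition is open in the $C^{k_i+1}$ topology.

Suppose that $T_j\in\mathcal U$ satisfies $\Sigma(T_j)_{\ge r_j}=\Sigma_{\ge r_j}$, as $T_0$ does. Then $T_j$ is $i$-regular for $1\le i\le j$. Choose $\delta_j>0$ such that every smooth map within $2\delta_j$ of $T_j$ in $C^{s_j}$ lies in $\mathcal U$ and is $i$-regular whenever $1\le i\le j$ and $k_i<s_j$. We take $\delta_0$ as small as we wish, and $\delta_j\le\delta_{j-1}/2$ for $j\geq1$.

The blocks of $\Sigma$ with $r_{j+1}\le|\lambda|<r_j$ are invariant under conjugation, so they form the Jordan form of a real matrix. Proposition 3.2 then gives $T_{j+1}\in\mathcal U$ with
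$$\|T_{j+1}-T_j\|_{C^{s_j}}\le\delta_j,\qquad\Sigma(T_{j+1})_{\ge r_{j+1}}=\Sigma_{\ge r_{j+1}}.$$

The sequence converges in $C^\infty$ to a map $T$ with $\|T-T_j\|_{C^{s_j}}\le2\delta_j$ for all $j$. So $T\in\mathcal U$, and $T$ is $i$-regular for every $i$.

By Fact 2.2, $L_{r_i}(T)$ is a limit of matrices similar to $A_i$. It therefore has the characteristic polynomial of $A_i$ and satisfies the reverse of (10). Equality holds in (10), so $L_{r_i}(T)$ is similar to $A_i$. Since $r_i\to0$, we conclude that $\Sigma(T)=\Sigma$. ∎

### C.2 Proofs of the Corollaries

*Proof of Corollary 4.2.* For $T_0(x)=Nx$ we have $\widehat{\mathcal L^nf}(j)=\hat f(N^nj)$. Thus $\mathcal L^nf$ decays faster than any exponential when $f\in C_0^\infty$, and $\Sigma(T_0)$ is empty. Choose $r<1$ with $\Sigma_{\ge r}$ empty, and apply Theorem 4.1 with $s=1$.

For the second claim, conjugate $T$ by the primitive of its invariant density, which is smooth and positive. This preserves the spectrum. The new map preserves Lebesgue measure, so $\sum_{Tx=y}1/T'(x)=1$, and hence $T'>1$. ∎

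*Proof of Corollary 4.3.* Given $T_0$ and $s$, fix $0<r<N/(\max T_0')^s$. For item 1, apply Theorem 4.1 to $\Sigma=\Sigma(T_0)_{\ge r}$. For item 2, add to this family a block of size one at $\sup_{i\ge j}\varepsilon_i$ for each $j$ at which this number is less than $r$. If $j_0$ is the first such index, add $j_0$ more copies of the first new block.

For item 3, prescribe the two simple resonances $-2/3$ and $-3/4$. At $n=1$, the left side of (3) is $-5/12$ and the right side is positive. ∎

## D Proofs of Section 5

*Proof of Theorem 5.1.* Decreasing $r$, assume that no resonance has modulus $r$. Put $E=E_r(T)$ and $L=L_r(T)$. If $E=0$, Fact 2.2 shows that any close analytic approximation works. Otherwise, fix $k$ with $\theta^k<r$, and let $Q$ be the spectral projection of $C_0^k$ onto $E$.

Apply Fact 2.2 with all large orders of differentiability. For $\tilde T$ in a $C^\infty$ neighbourhood of $T$, the map $Q:E_r(\tilde T)\to E$ is bijective, and its inverse $\iota_{\tilde T}:E\to C_0^\infty$ depends continuously on $\tilde T$. Writing $\tilde{\mathcal L}$ for the transfer operator of $\tilde T$, put
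$$B(\tilde T)=Q\tilde{\mathcal L}\iota_{\tilde T}=L+Q(\tilde{\mathcal L}-\mathcal L)\iota_{\tilde T}.$$
This real operator on $E$ is continuous in $\tilde T$ and similar to $L_r(\tilde T)$. For $u$ in a fixed finite-dimensional space of smooth real functions, Taylor expansion gives
$$B\big(T\circ(\mathrm{id}+u)^{-1}\big)=L+\Gamma(u)+o(\|u\|),\qquad\Gamma(u)f:=Q\mathcal L\big((uf)'\big).\tag{11}$$

We claim that $\Gamma$ maps the smooth real functions onto the real operators on $E$. Use the displacements (2) for this $E$, with $b=2$. For $f\in E$, identity (1) and the distortion bounds give
$$\mathcal L^m\big((u_{m,C}f)'\big)=\mathcal L^a\bigg[\Big(\sum_i\frac{\psi_i}{|\mathcal V_l|}\sum_{v\in\mathcal V_l}f\circ g_{\pi_iv}\Big)'\bigg]\longrightarrow Cf\quad\text{in }C^k$$
as $m\to\infty$. The linear map $C\mapsto L^{m-1}\Gamma(u_{m,C})$ therefore tends to the identity, and is bijective for large $m$. Since $L$ is invertible, the claim follows.

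The map $\Gamma$ is continuous on $C^{k+1}$. So there is a finite-dimensional space $U$ of real trigonometric polynomials on which it is bijective. For $T^*$ near $T$ and small $u\in U$, put
$$\Psi_{T^*}(u)=u-(\Gamma|_U)^{-1}\Big(B\big(T^*\circ(\mathrm{id}+u)^{-1}\big)-L\Big).$$
By (11), for every small $\delta$ the map $\Psi_T$ sends the closed $\delta$-ball of $U$ into the $\delta/2$-ball.

Obtain an analytic $T^*$ by truncating the Fourier series of $T(x)-Nx$ at high order. By continuity and compactness, $\Psi_{T^*}$ sends the closed $\delta$-ball into itself, so it has a fixed point $u$. The map $\tilde T=T^*\circ(\mathrm{id}+u)^{-1}$ is analytic, is as close to $T$ as we wish, and satisfies $B(\tilde T)=L$. ∎
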